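# Near-Optimal Queries for Matroids under Controllable Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** In optimization under controllable uncertainty, one pays for queries that narrow the intervals of uncertain costs. We study the choice of queries for minimum cost matroid bases, with budgeted uncertainty and elementwise query costs. We ask by which factor $K$ a polynomial algorithm must exceed a query budget to come within $1+\varepsilon$ of the best worst-case cost attainable with that budget. For known hedging points and queries that only lower upper bounds, $K=O(\log(1/\varepsilon))$ suffices, and this order is optimal unless P = NP. If queries can also deflect the adversary's budget, the answer is $\varepsilon^{-1/2}$ up to logarithmic factors, where the lower bound additionally assumes the Small-Set Expansion Hypothesis. For the four-level problem with unknown hedging points and binary queries, $K=O(1/\varepsilon)$ suffices for each fixed $\varepsilon$, while every exponent below $1/2$ is NP-hard to attain. All lower bounds hold for spanning trees.

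## 1 Introduction

### 1.1 Motivation

Ley, Marx, Merkert, Niemann and Stiller [LMM+23] introduced a model in which an optimizer pays to contract cost intervals towards so-called hedging points. For known hedging points they derive a single-level program. For hedging points chosen by an adversary they show how to evaluate a fixed query. This leaves open how to find good queries efficiently.

They also point out that a query can serve three purposes. It can *hedge* against a high cost. It can *deflect* the uncertainty budget onto an element that is hardly needed. Or it can provide *information* before a solution is chosen. Their outlook raises the question of distinguishing these purposes quantitatively.

We address both questions for matroids, which include spanning trees and selection. For each of the three purposes, a worst-case cost within $1+\varepsilon$ of the optimum can be reached by exceeding the query budget by a factor $K$ that depends on $\varepsilon$ alone. The growth of $K$ separates hedging from the other two purposes.

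| Setting | Attainable $K$ | Unattainable $K$ for small $\varepsilon$, unless P = NP |
|---|---|---|
| Known hedging points, no deflection | $O(\log\frac1\varepsilon)$ (Theorem 3.3) | $\frac13\ln\frac1\varepsilon$ (Theorem 3.4) |
| Known hedging points, deflection | $O(\varepsilon^{-1/2}\log\frac1\varepsilon)$ (Theorem 3.3) | $c_0\,\varepsilon^{-1/2}/\ln\frac1\varepsilon$, assuming SSEH (Theorem 3.5) |
| Unknown hedging points, binary queries | $O(1/\varepsilon)$ (Theorem 4.2) | $\varepsilon^{-1/2+\eta}$ for any $\eta>0$ (Theorem 4.4) |

Here SSEH is the Small-Set Expansion Hypothesis [RS10], and $c_0>0$ is a constant. Query costs are elementwise throughout, and the lower bounds use non-uniform query costs. The first two algorithms allow partial queries and are polynomial also in $1/\varepsilon$. The third is polynomial for fixed $\varepsilon$. In the third row we do not determine the exponent, which lies between $1/2$ and $1$.

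### 1.2 Related work

**Robust optimization** Without queries, budgeted cost uncertainty preserves the polynomial solvability of a binary problem [BS03]. We use the dual multiplier of the budget from that work, as does [LMM+23].

**Decision-dependent information discovery** The setting with unknown hedging points and binary queries is the model of Vayanos, Georghiou and Yu [VGY26]. Omer, Poss and Rougier [OPR24] give exact formulations and evaluate fixed queries in polynomial time. Lemma 4.1 is a version of their convexification. Chen, Goerigk and Poss [CGP25] treat selection with a discrete budget. For the continuous budget, Chen, German, Omer and Poss [CGOP26] prove NP-completeness for selecting two items, and polynomial solvability for selection with equal deviations. These works concern exact solutions, heuristics and NP-hardness. They do not give approximation guarantees for the choice of queries.

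**Interdiction and network design** With known hedging points and a fixed query, the adversary solves a continuous interdiction problem of the kind studied in [FS99]. Summing the cost of a minimum spanning tree over cost levels is standard in that area, see [Zen15]. Our reductions borrow two patterns: encoding set cover by edges to a root [GTW14], and encoding densest subgraph or label cover in flow problems [CZ17, CCKK15].

**Submodular optimization** We use the greedy analysis for submodular covering [Wol82] and the description of vertices by chains of tight sets [LRS11]. Neither applies directly, because the worst-case cost does not have diminishing returns in the set of queries.

**Structure of the paper** Section 2 fixes the model and proves a rounding lemma. Section 3 treats known hedging points and Section 4 unknown ones. Each of these two sections starts with a reformulation, continues with the algorithm and ends with lower bounds.

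## 2 Controllable uncertainty with a query budget

Let a matroid on $E=[n]$ with rank function $r$ be given by an independence oracle. We write $y(X)=\sum_{e\in X}y_e$ and $t^+=\max\{t,0\}$, and $[\cdot]$ for indicators. All data are rational. A base $B$ costs $\sum_{e\in B}(c_e+d_eu_e)$, where $c,d\ge0$. Following [LMM+23], a query $x$ and hedging points $b\in[0,1]^n$ leave the scenarios
$$\mathcal U(x,b)=\{u:\ \phi^\ell_e(x_e)b_e\le u_e\le 1-\phi^u_e(x_e)(1-b_e)\ \ \forall e,\quad u(E)\le\Gamma\}.$$
The query functions $\phi_e^\ell,\phi_e^u$ are monotone, take values in $[0,1]$ and vanish at $0$. The worst-case cost of $x$ for known and for unknown hedging points is
$$V(x)=\max_{u\in\mathcal U(x,b)}\ \min_B\ \sum_{e\in B}(c_e+d_eu_e),\tag{KHP}$$
$$V(x)=\max_{b:\ \mathcal U(x,b)\ne\emptyset}\ \min_B\ \max_{u\in\mathcal U(x,b)}\ \sum_{e\in B}(c_e+d_eu_e).\tag{UHP}$$

**Assumption 2.1.** Queries on different elements can be combined freely, and the query cost $q(x)$ is the sum of their non-negative prices.

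(a) In (KHP), each $x_e$ is chosen from a finite list $J_e$ of *options*. Option $j$ has price $q_j$ and leaves the interval $[l_j,h_j]$ for $u_e$. The first option has price $0$ and interval $[0,1]$. Along the list, prices do not decrease and each interval is contained in the previous one. As in [LMM+23], no query empties the scenario set, so $\sum_e\max_{j\in J_e}l_j\le\Gamma$. The instance is *without deflection* if all $l_j=0$.

(b) In (UHP), $\phi^\ell_e(x_e)=\phi^u_e(x_e)=x_e\in\{0,1\}$ and $q(x)=q^\top x$.

**Definition 2.2.** Given a query budget $Q$, let $\mathrm{OPT}=\min\{V(x):q(x)\le Q\}$. An *$(\varepsilon,K)$-algorithm* computes in polynomial time a query $x$ with $q(x)\le KQ$ and $V(x)\le(1+\varepsilon)\mathrm{OPT}$.

The objective in [LMM+23] is $q(x)+V(x)$. Let $x^*$ minimize it. Trying $Q=0$ and a doubling sequence of budgets gives a query with objective at most $2Kq(x^*)+(1+\varepsilon)V(x^*)$. Hence our algorithms also approximate that objective within a constant factor.

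**Observation 2.3** (Continuous queries). Suppose that in (KHP) one can compute, for each element and each price bound, the largest affordable query and its interval. Then the lists in Assumption 2.1(a) can be dispensed with, at a factor $3$ in $K$.

*Proof.* List the largest queries of price at most $2^{-i}Q$ for $0\le i\le\lceil\log_2n\rceil$. Rounding an optimal query up to these options costs at most $2Q+n\cdot Q/n$ and does not increase $V$. ∎

The values $V(x)$ and the dual multipliers below come from basic solutions of linear programs. They are therefore zero or lie in $[2^{-L},2^L]$, with $L$ polynomial in the input size. To *guess* such a number means to try zero and all powers of $1+\varepsilon$ in the relevant range. We return the best resulting query that respects the claimed price bound. This is possible since $V$ can be evaluated in polynomial time, by (3) below and by [LMM+23, Theorem 4.3]. We prove ratios $1+O(\varepsilon)$ for small $\varepsilon$, which suffices after rescaling.

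For a monotone submodular $f$ with $f(\emptyset)=0$, let $\mathcal B(f)$ be its base polytope. We use that $\mathcal B(f+f')=\mathcal B(f)+\mathcal B(f')$, and that $y\ge0$ dominates a point of $\mathcal B(f)$ if and only if
$$y(E\setminus F)\ge f(E)-f(F)\qquad\text{for all }F\subseteq E,\tag{1}$$
see [Sch03, Chapter 44]. Linear optimization over these polytopes with side constraints, and decomposition into bases, take polynomial time [GLS88]. The *doubled matroid* has two parallel copies of each element.

**Lemma 2.4.** Let $f(X)=\sum_\omega p_\omega\,(r(X\cup C_\omega)-r(C_\omega))$ for finitely many sets $C_\omega$ and weights $p_\omega\ge0$. Let $y$ be a vertex of $\{y\in\mathcal B(f):\alpha\le y\le\beta\}$. Let $y'$ arise by setting to zero some coordinates with $\alpha_e<y_e<\beta_e$ and $y_e\le g$. Then for all $F\subseteq E$,
$$y'(E\setminus F)\ge f(E)-f(F)-g\,(r(E)-r(F)).\tag{2}$$

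*Proof.* Take a maximal chain $\emptyset=X_0\subset\dots\subset X_k=E$ of sets with $y(X_i)=f(X_i)$. By uncrossing, its incidence vectors span those of all tight sets. Each layer $L_i=X_i\setminus X_{i-1}$ thus has at most one coordinate strictly between its bounds, since otherwise mass could be shifted between two of them in both directions. Furthermore,
$$y(L_i\setminus F)\ge f(X_i)-f(X_i\cap(X_{i-1}\cup F))\ge f(X_i\cup F)-f(X_{i-1}\cup F)=:\delta_i.$$
The $\delta_i$ sum to $f(E)-f(F)$. If $\delta_i>0$, then $r(X_i\cup F)>r(X_{i-1}\cup F)$, which holds for at most $r(E)-r(F)$ indices. Summing $y'(L_i\setminus F)\ge\delta_i-g$ over the indices with $\delta_i>0$ gives (2). ∎

All lower bounds use spanning trees of a graph with a root $o$ and with $c=0$. We specify an edge by its *capacity* $\kappa_e=1/d_e$ and omit edges of capacity zero. Edges without a stated price are too expensive to be queried. In a spanning tree, every vertex other than $o$ has its own *parent edge* towards $o$. In particular, at least $|X|$ tree edges touch any vertex set $X$ that avoids $o$.

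## 3 Choosing queries for known hedging points

If each $u_e$ is restricted to $[l_e,h_e]$, LP duality as in [LMM+23, Theorem 3.3] shows that the worst-case cost equals
$$\min_{\theta\ge0,\ y\in\mathcal B(r)}\ (\Gamma-l(E))\,\theta+\sum_e\Big((c_e+d_el_e)y_e+(h_e-l_e)(d_ey_e-\theta)^+\Big).\tag{3}$$
We discard all options of price above $Q$. We may assume $Q>0$, since otherwise it is optimal to take all remaining options.

### 3.1 Separating hedging from deflection

Fix $\theta\ge0$ and $\rho>0$. We let one set $T$ of options determine the lower bounds and another set $S$ the upper bounds. An option $j\notin S$ may also be *rented*, at cost $\rho q_j$ per unit of use. Define
$$l_e(T)=\max\big(\{0\}\cup\{l_j:j\in T\cap J_e\}\big),\qquad \sigma_e(S)=\min_{j\in J_e}\big(d_eh_j+\rho q_j[j\notin S]\big).$$
Since the intervals are nested, $d_el_e(T)\le\sigma_e(S)$. Let $\kappa_e=\min\{1,\theta/d_e\}$, with $\kappa_e=1$ if $d_e=0$, and put
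$$\Phi(T,S)=\Big(\Gamma-\sum_el_e(T)\Big)\theta+\min_{a,w}\sum_e\Big((c_e+d_el_e(T))\,a_e+(c_e+\sigma_e(S))\,w_e\Big).$$
The minimum is over $0\le a\le\kappa$ and $0\le w\le 1$ with $a+w\in\mathcal B(r)$. This is the base polytope of the doubled matroid intersected with a box.

The *gain* of an option is the decrease it causes when added to a set. A set function has *diminishing gains* if all gains are non-negative and do not grow when the set grows.

**Lemma 3.1.**

(a) The function $S\mapsto\Phi(T,S)$ has diminishing gains. These gains do not decrease when the vector $l(T)$ grows.

(b) The function $T\mapsto\Phi(T,S)$ has diminishing gains. Raising $l_e(T)$ by $\delta$ gains at most $\theta\delta$.

*Proof.* For $s\ge0$ let $\Delta(s)=\max_F\,(r(E)-r(F)-s(E\setminus F))$. By Edmonds' formula, $r(E)-\Delta(s)$ is the largest value of $y(E)$ over points $y\le s$ of the independence polytope. For $s\le s'$ and $v\ge0$ we have
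$$v(E)\ \ge\ \Delta(s)-\Delta(s+v)\ \ge\ \Delta(s')-\Delta(s'+v)\ \ge\ 0.\tag{4}$$
For the middle inequality, take maximizers $F$ for $s+v$ and $F'$ for $s'$. Then use $F\cap F'$ for $s$ and $F\cup F'$ for $s'+v$, together with submodularity of $r$. The outer inequalities are immediate.

The amount of element $e$ available at unit cost at most $t$ is
$$s^t_e=\kappa_e\,[t\ge c_e+d_el_e(T)]+(1-\kappa_e)\,[t\ge c_e+\sigma_e(S)].$$
The polymatroid greedy algorithm puts mass $\Delta(s^t)$ on copies of cost above $t$. So the minimum in $\Phi$ equals $\int_0^\infty\Delta(s^t)\,dt$.

(a) Adding $j\in J_e$ to $S$ raises $s_e^t$ by $1-\kappa_e$ for $t\in[c_e+d_eh_j,\ c_e+\sigma_e(S))$. This interval shrinks as $S$ grows and does not depend on $T$. The vectors $s^t$ grow with $S$ and shrink as $l(T)$ grows. The claim follows from (4).

(b) Let $\chi_e$ be the unit vector of $e$. Adding $j\in J_e$ with $l_j>l_e(T)$ to $T$ gains
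$$\int_{l_e(T)}^{l_j}\Big(\theta-d_e\big(\Delta(s^t-\kappa_e\chi_e)-\Delta(s^t)\big)\Big)\,d\lambda,\qquad t=c_e+d_e\lambda.$$
By (4) and $d_e\kappa_e\le\theta$, the integrand lies in $[0,\theta]$. As $T$ grows, the range of integration shrinks, and by (4) the integrand does not increase. ∎

Thus hedging queries substitute for one another, as do deflecting queries, but the two kinds are complements.

### 3.2 A greedy algorithm in two rounds

**Lemma 3.2.** Let $G$ have diminishing gains, let $A$ be a random set of options with $\mathbb E\,q(A)\le Q'$, and let $p,t>0$. Suppose that a function $\psi$ satisfies, for all $S$ and $j$,
$$\psi(S)\le\mathbb E\,[G(S)-G(S\cup A)],\qquad \psi(S)-\psi(S+j)\ge p\,(G(S)-G(S+j)).$$
Start with the options of price zero. Add options of largest $G$-gain per price until the total price reaches $tQ'/p$ or none is left. The result $S$ satisfies $q(S)\le tQ'/p+Q$ and $\psi(S)\le e^{-t}\psi(\emptyset)^+$.

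*Proof.* The second condition shows that $\psi$ never increases. While $\psi(S)>0$, the first condition and diminishing gains provide an option with gain per price at least $\psi(S)/Q'$. Adding the chosen option $j$ therefore multiplies $\psi^+$ by at most $\exp(-pq_j/Q')$. ∎

The procedure evaluates only $G$. Both $\psi$ and $A$ may depend on the unknown optimum.

**Theorem 3.3.** Under Assumption 2.1, (KHP) has an $(\varepsilon,K)$-algorithm with $K=O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for $0<\varepsilon\le1/2$. Without deflection, it has one with $K=O(\log(1/\varepsilon))$. Both run in time polynomial in the input size and $1/\varepsilon$.

*Proof.* Let $S^*$ be the set of options of an optimal query, let $l^*=l(S^*)$, and let $\theta^*$ be an optimal multiplier for it in (3). Guess $\theta\in[\theta^*,(1+\varepsilon)\theta^*]$ and $W\in[(1+\varepsilon)\mathrm{OPT},(1+\varepsilon)^2\mathrm{OPT}]$. If $\mathrm{OPT}=0$, use $W=2^{-L}/10$ instead, so that the final bound forces $V(x)=0$. Put $\rho=W/(\varepsilon Q)$. Splitting the optimal $y$ in (3) into $a=\min\{y,\kappa\}$ and $w=y-a$ shows
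$$(\Gamma-l^*(E))\,\theta\le\Phi(S^*,S^*)\le W.$$

*Candidates for deflection.* For $\lambda>0$, let $T_\lambda$ contain for each $e$ an option $j\in J_e$ maximizing $\theta l_j-\lambda q_j$. If $q^*_e$ is the price that the optimal query pays for $e$, then $\lambda(q_j-q_e^*)\le\theta(l_j-l_e^*)$. Using $\sum_el_e(T_\lambda)\le\Gamma$, we obtain
$$q(T_\lambda)\le Q+W/\lambda,\qquad \theta\sum_e(l_e^*-l_e(T_\lambda))^+\le\lambda Q.\tag{5}$$
Let $R=T_{\varepsilon W/Q}$, so that $q(R)\le(1+1/\varepsilon)Q$. For the analysis, let $T^*$ contain for each $e$ the earlier of its options in $S^*$ and in $R$. Then $q(T^*)\le Q$ and $l(T^*)\le l(R)$. By (5) and Lemma 3.1(b), $\Phi(T^*,S^*)\le(1+\varepsilon)W$.

*First round.* We choose $S$ as if all of $R$ had been bought. Let $p=\sqrt\varepsilon$, $G(S)=\Phi(R,S)$ and
$$\psi(S)=(1-p)\,\Phi(T^*,S)+p\,\Phi(R,S)-\Phi(T^*,S^*).$$
Lemma 3.1 gives
$$\psi(S)\le\Phi(T^*,S)-\Phi(T^*,S\cup S^*)\le G(S)-G(S\cup S^*).$$
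The second condition of Lemma 3.2 holds because $\Phi(T^*,\cdot)$ is non-increasing. Renting the options of $S^*$ costs at most $\rho Q$, so $\psi(\emptyset)\le W/\varepsilon$. Apply Lemma 3.2 with $A=S^*$ and $t=2\ln(1/\varepsilon)$. We get a set $S$ of price $O(Q\log(1/\varepsilon)/p)$ with
$$(1-p)\,\Phi(T^*,S)+p\,\Phi(R,S)\le(1+2\varepsilon)W.\tag{6}$$

*Second round.* Let $T_0=T_{W/Q}$. By (5), $q(T_0)\le2Q$ and $(\Gamma-\sum_el_e(T_0))\theta\le2W$. Let $A$ equal $R$ with probability $p$ and $T^*$ otherwise. Then $\mathbb E\,q(A)=O(Q/\sqrt\varepsilon)$.

Put $G(T')=\Phi(T_0\cup T',S)$ and $\psi(T')=G(T')-\mathbb E\,G(A)$. By (6), $\mathbb E\,G(A)\le(1+2\varepsilon)W$, and by Lemma 3.1(b), $\psi(\emptyset)\le2W$. Apply Lemma 3.2 with $1$ in place of $p$ and with $t=\ln(2/\varepsilon)$. This yields $T\supseteq T_0$ of price $O(Q\log(1/\varepsilon)/\sqrt\varepsilon)$ such that
$$\Phi(T,S)\le(1+3\varepsilon)W.\tag{7}$$

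Without deflection, $\Phi$ does not depend on $T$. We then run the first round with $p=1$ and skip the second. This gives (7) with $T=\emptyset$ at price $O(Q\log(1/\varepsilon))$.

*Replacing rent by purchases.* Let $(a,w)$ be an optimal vertex for $\Phi(T,S)$. For each $e$ with $w_e\ge\varepsilon$, buy an option attaining $\sigma_e(S)$, unless it is in $S$ already. The total rent is at most $\Phi(T,S)$, so these purchases cost at most $\Phi(T,S)/(\rho\varepsilon)\le(1+3\varepsilon)Q$.

Let $w'$ arise by setting all $w_e<\varepsilon$ to zero. By Lemma 2.4 for the rank function of the doubled matroid, and by (1), the vector $(a+w')/(1-\varepsilon)$ dominates some $y\in\mathcal B(r)$.

The query $x$ takes for each $e$ the last option among those in $S\cup T$ and those just bought, or the first option if there is none. Its interval lies in some $[l_e(T),h_e]$ with $d_eh_e\le\sigma_e(S)$ whenever $w'_e>0$. Evaluate (3) for these intervals at $y$ and $\theta/(1-\varepsilon)$. Since $(d_e(a_e+w_e')-\theta)^+\le d_ew_e'$,
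$$V(x)\le\frac{\Phi(T,S)}{1-\varepsilon}\le\frac{1+3\varepsilon}{1-\varepsilon}\,W.\qquad∎$$

### 3.3 Lower bound without deflection

For all large $s$, a minimum dominating set in graphs of maximum degree less than $s$ is NP-hard to approximate within $\ln s-O(\ln\ln s)$. This is shown in [CC08], building on [Tre01].

**Theorem 3.4.** Unless P = NP, for all sufficiently small $\varepsilon$ there is no $(\varepsilon,\frac13\ln\frac1\varepsilon)$-algorithm for (KHP), even for spanning trees, binary queries and $b=0$.

*Proof.* Take such a graph, with closed neighborhoods $N[v]$. Let $\Gamma=1$, and create two vertices $v',v''$ for each vertex $v$. The edges are:

- $v'z''$ of capacity $1/(2s)$, for each $z\in N[v]$;
- $ov''$ of capacity $1-1/(2s)$;
- $ov'$ of capacity $1-|N[v]|/(2s)$ and price $1$, where a query fixes $u_e=0$.

Suppose the queried vertices dominate the graph. Choose parent edges at random as follows. A queried $v'$ uses $ov'$. A vertex $z''$ uses the edge to one fixed queried neighbor with probability $1/(2s)$, and $oz''$ otherwise. An unqueried $v'$ uses each incident edge with probability equal to its capacity. This is always a spanning tree, and each unqueried edge is used with probability at most $\kappa_e$. Taking $\theta=1$ in (3) gives $V\le1$.

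Suppose instead that $z$ is not dominated, and let $X=\{z''\}\cup\{v':v\in N[z]\}$. The edges touching $X$ are unqueried and have total capacity $|X|-1/(2s)$. Let the adversary spread its budget over them in proportion to capacity. Since $|X|\le s+1$,
$$V\ge\frac{|X|}{|X|-1/(2s)}>1+\frac1{2s(s+1)}.$$
Choose $s$ maximal with $2s(s+1)\le1/\varepsilon$. Running an $(\varepsilon,K)$-algorithm for $Q=1,2,\dots$ then approximates dominating set within $K$. Since $\ln s=(\frac12-o(1))\ln(1/\varepsilon)$, the claim follows. ∎

### 3.4 Lower bound with deflection

Ghoshal and Lee [GL22, Theorem 1.3] prove the following under SSEH. For every $\delta<1/4$, it is NP-hard to distinguish two kinds of graphs on $N$ vertices. In a yes-instance, some $\delta N$ vertices induce a fraction $\Omega(\delta/\ln(1/\delta))$ of the edges. In a no-instance, any $\delta N$ vertices induce a fraction $O(\delta^2)$.

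**Theorem 3.5.** Assume SSEH and P ≠ NP. There is $c_0>0$ such that for all sufficiently small $\varepsilon$, (KHP) has no $(\varepsilon,\ c_0\varepsilon^{-1/2}/\ln\frac1\varepsilon)$-algorithm, even for spanning trees, binary queries and $b\in\{0,1\}^n$.

*Proof.* Scale the edge weights $\omega$ of the given graph to total $N$. Let $k=\delta N$ and $\omega(A,T)=\sum_{v\in A,z\in T}\omega_{vz}$. A yes-instance has a $k$-set $Z$ with $\omega(Z,Z)\ge Y$, where $Y=\Theta(\delta N/\ln(1/\delta))$. In a no-instance, sampling $k$ vertices from $A\cup T$ shows, for a constant $C$ and all $t\ge1$,
$$\omega(A,T)\le Ct^2\delta^2N\qquad\text{if }|A\cup T|\le tk.\tag{8}$$

We first bound the degrees. Let $H$ consist of the $k$ vertices of largest weighted degree. Compute the maximum of $\omega(H,T)$ over $k$-sets $T$ by sorting. If it exceeds $4C\delta^2N$, we have a yes-instance. Otherwise, averaging over $T$ shows that $H$ has total degree at most $4C\delta N$. So all other vertices have degree at most $4C$. Deleting the edges at $H$ lowers $\omega(Z,Z)$ by at most $8C\delta^2N$, which is at most $Y/2$ for small $\delta$. After rescaling and adjusting constants, we may thus assume that every degree $\omega(v)$ is at most $1$.

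Take a left and a right copy of the vertex set, let $\Gamma=5N$, and create the following edges:

- an edge of capacity $\omega_{vz}/2$ between each left $v$ and right $z$;
- two edges from $o$ to each left $v$, one of capacity $(1-\omega(v))/2$ and one of capacity $1/2$, price $1$ and hedging point $0$;
- two edges from $o$ to each right $z$, both of capacity $1/2$, one of which has price $1$ and hedging point $1$;
- $\Gamma$ pendant edges of capacity $1$.

All other hedging points are $0$, and a query fixes $u_e=b_e$. Let $A$ and $T$ be the left and right vertices whose priced edge is queried. We claim
$$V=\Gamma-\omega(A,T).\tag{9}$$

For the upper bound, choose parent edges at random. A vertex in $A$ uses its queried edge. Any other left vertex uses each incident edge with probability $\kappa_e$. A right vertex outside $T$ uses each of its two root edges with probability $1/2$. A vertex $z\in T$ uses its unpriced root edge and its edges to $A$ with probability $\kappa_e$ each, and its queried edge with the remaining probability $(1-\omega(A,z))/2$. No cycle can arise. With $\theta=1$, (3) gives $V\le\Gamma-|T|+\sum_{z\in T}(1-\omega(A,z))$.

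For the lower bound, let $X$ consist of $T$ and the left vertices outside $A$. Put $u_e=2\kappa_e$ on all edges touching $X$, so that each costs $2$. This respects the queries and uses budget $2|X|+\omega(A,T)\le\Gamma$. Spend the rest on the pendant edges. Every tree now costs at least $2|X|+\Gamma-2|X|-\omega(A,T)$, which proves (9).

Take $Q=2k$, and choose $\delta=\Theta(\varepsilon\ln(1/\varepsilon))$ such that $\varepsilon\Gamma\le Y/2$. On a yes-instance, an $(\varepsilon,K)$-algorithm finds sets with $|A|+|T|\le2Kk$ and $\omega(A,T)\ge Y/2$. By (8), a no-instance has no such sets if $4CK^2\delta^2N<Y/2$. This holds for the stated $K$. ∎

## 4 Choosing queries for unknown hedging points

### 4.1 Reformulation of the three inner levels

Let $D=\{0,d_1,\dots,d_n\}$. The next lemma also covers partial queries $x\in[0,1]^n$ with $\phi^\ell_e(x_e)=\phi^u_e(x_e)=x_e$.

**Lemma 4.1.** In (UHP), $V(x)$ is the minimum of
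$$\Gamma\Theta+\mathbb E\,c(B)+\sum_e\Big((1-x_e)\,\mathbb E\big[(d_e-\theta)^+[e\in B]\big]+x_e\,\big(d_e\Pr(e\in B)-\Theta\big)^+\Big)\tag{10}$$
over all random pairs of a number $\theta\in D$ and a base $B$, and all $\Theta\ge\mathbb E\,\theta$. In particular, $V$ is concave and non-increasing.

*Proof.* Dualizing the innermost maximum gives
$$\min_{\theta\in D}\ (\Gamma-x^\top b)\,\theta+\sum_{e\in B}\big(c_e+d_ex_eb_e+(1-x_e)(d_e-\theta)^+\big).$$
Maximizing over $b\in[0,1]^n$ with $x^\top b\le\Gamma$ is thus a linear program with one constraint for each pair $(\theta,B)$. In its dual, the multipliers of these constraints form a distribution. Writing $\Theta-\mathbb E\,\theta$ for the multiplier of $x^\top b\le\Gamma$ gives (10).

Expression (10) is affine in $x$. By Jensen's inequality, the term multiplied by $x_e$ is at most the term multiplied by $1-x_e$. ∎

The cost of a queried element depends only on how often it is used. Its use can therefore be moved freely between values of $\theta$. The use of an unqueried element can be moved to larger values of $\theta$ without extra cost. The algorithm relies on these two facts.

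### 4.2 Rounding along the quantiles of the multiplier

**Theorem 4.2.** Under Assumption 2.1, for every fixed $0<\varepsilon\le1/2$, (UHP) has an $(\varepsilon,K)$-algorithm with $K=O(1/\varepsilon)$. Its running time is $n^{O(\log(1/\varepsilon))}$ times a polynomial in the input size.

*Proof.* Assume $\varepsilon=2^{-I-2}\le1/32$ with $I$ an integer. For $i=0,\dots,I$ let $m_i=4^im_0$, where $\sum_im_i=1$, and let $g_i=2^{i-2}m_0$. Then $m_0\le16\varepsilon^2$ and
$$g_i\ge\varepsilon m_i,\qquad\sum_ig_i\le2\varepsilon,\qquad\sum_i\frac{m_i}{g_i}\le\frac2\varepsilon,\qquad g_i\le m_{i-1}-g_{i-1}\ \ (i\ge1).\tag{11}$$

We work in the doubled matroid, with ground set $\hat E$ and rank function again denoted by $r$. The two copies of $e$ are called *exposed* and *covered*. A *plan* $\nu$ is a non-negative measure on pairs $(\theta,B)$, where $\theta\in D$ and $B$ is a base of the doubled matroid. Let $|\nu|$ be its mass and $\theta(\nu)=\int\theta\,d\nu$. Let $a_e(\nu)$ and $w_e(\nu)$ be the masses of the pairs using the exposed and the covered copy of $e$. We call these the *loads*. Let $P_e(\nu)$ be the integral of $(d_e-\theta)^+$ over the pairs using the exposed copy. Then
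$$d_ea_e(\nu)-\theta(\nu)\le P_e(\nu).\tag{12}$$

*Relaxation.* Consider an optimal query and a minimizer of (10), with value $\Theta^*$ of the variable $\Theta$. Sort its distribution by $\theta$ and cut it into parts of masses $m_0,\dots,m_I$. Guess $\Theta\in[\Theta^*,(1+\varepsilon)\Theta^*]$. Also guess $0=\tau_0\le\dots\le\tau_{I+1}$ in $D$ such that part $i$ has $\theta\in[\tau_i,\tau_{i+1}]$.

The variables are $z\in[0,1]^n$ and plans $\mu_i$ of mass $m_i$ with $\theta\in[\tau_i,\tau_{i+1}]$. With $\mu=\sum_i\mu_i$, we require
$$\theta(\mu)\le\Theta,\qquad w_e(\mu_i)\le m_iz_e,\qquad q^\top z\le Q,\qquad z_e=0\ \text{ if }q_e>Q.$$
Writing $a_e,w_e,P_e$ for the values at $\mu$, we minimize
$$\Gamma\Theta+\sum_e\Big(c_e(a_e+w_e)+\max\big\{P_e+(d_ew_e-z_e\Theta)^+,\ (d_e(a_e+w_e)-\Theta)^+\big\}\Big).$$
This is a linear program with one scaled base polytope for each pair $(i,\theta)$, so it can be solved in polynomial time. Using covered copies exactly for the optimally queried elements is feasible. By (12), the optimal value $\mathrm{LP}$ is therefore at most $(1+\varepsilon)\mathrm{OPT}$.

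*Preparation.* Call $e$ *heavy* if $z_e\ge\varepsilon$, and *light* otherwise. The set $S$ of queried elements initially consists of the heavy ones. For these, replace the exposed copy by the covered copy in all bases, and update $a_e,w_e,P_e$. Put $\hat z_e=1$ for heavy and $\hat z_e=z_e$ for light elements. Define
$$\gamma_e=c_e+(d_e-\hat z_e\Theta/w_e)^+,\qquad \Lambda(\nu)=\sum_e\big(c_ea_e(\nu)+P_e(\nu)+\gamma_ew_e(\nu)\big),$$
with $\gamma_e=c_e$ if $w_e=0$. The two terms in the maximum ensure that $\Gamma\Theta+\Lambda(\mu)\le\mathrm{LP}$. For light $e$ with $w_e>0$, put $k_e=\varepsilon w_e/z_e$, so that $k_e>w_e$.

Next raise $\theta$ to $\tau_1$ throughout $\mu_0$. This does not increase $\Lambda(\mu)$. Since $(1-m_0)\tau_1\le\Theta$, we now have $\theta(\mu)\le(1+\varepsilon)\Theta$.

We process $\mu_0,\dots,\mu_I$ in this order, enlarging $S$ and building a plan $\nu$. Let $\mu_{\le i}=\mu_0+\dots+\mu_i$. After stage $i$ the following will hold.

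1. We have $|\nu|=\sum_{i'\le i}(m_{i'}-g_{i'})$, and $\theta\le\tau_{i+1}$ on $\nu$.
2. We have $\theta(\nu)\le\theta(\mu_{\le i})$ and $\Lambda(\nu)\le\Lambda(\mu_{\le i})$.
3. For $e\notin S$, $w_e(\nu)=0$. For light $e\in S$, $w_e(\nu)\le w_e(\mu_{\le i})+k_e$. For heavy $e$, $w_e(\nu)\le w_e(\mu_{\le i})$ and $a_e(\nu)=0$.

*Stage $i$: purchases.* Let $J=\{e\notin S:w_e>0\}$, identified with the corresponding covered copies. For each pair $(\theta,B)$ of $\mu_i$ put $C=B\setminus J$, and define
$$f(X)=\int\big(r(X\cup C)-r(C)\big)\,d\mu_i.$$
Put $\beta_e=\min\{k_e,g_i\}$ and $y^0_e=w_e(\mu_i)$ on $J$, and let both vectors vanish elsewhere. Then $y^0\in\mathcal B(f)$. Also $y^0\le\beta$, because $w_e<k_e$ and $m_iz_e<\varepsilon m_i\le g_i$ on $J$. Compute an optimal vertex $y$ of
$$\min\Big\{\sum_{e\in J}q_ey_e/\beta_e:\ y\in\mathcal B(f),\ 0\le y\le\beta,\ \sum_{e\in J}\gamma_ey_e\le\sum_{e\in J}\gamma_ey^0_e\Big\}.$$
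Without the last constraint, $y$ is a vertex or lies on an edge. In the latter case, fixing one coordinate that varies along the edge makes it a vertex. Add the element of that coordinate to $S$, together with all $e\in J$ that have $y_e=\beta_e$. This costs at most
$$Q+\sum_{e\in J}q_e\,w_e(\mu_i)\Big(\frac1{k_e}+\frac1{g_i}\Big).\tag{13}$$
Set the coordinates of the remaining elements of $J$ to zero. The resulting vector $y'$ satisfies (2) on $\hat E$ with $g=g_i$.

*Stage $0$: repair.* Let $\lambda$ be the load vector of the sets $C$ under $\mu_0$. For every $F$,
$$f(\hat E)-f(F)\ge m_0\,(r(\hat E)-r(F))-\lambda(\hat E\setminus F).$$
By (2) and (1), $y'+\lambda$ dominates a point of $(m_0-g_0)\mathcal B(r)$. Decompose that point into bases and attach $\theta=\tau_1$. This gives a plan $\nu$ with properties 1–3.

*Stage $i\ge1$: repair.* By (11), $|\nu|\ge g_i$. Remove the fraction $g_i/|\nu|$ of every pair from $\nu$. The removed load vector $v$ lies in $g_i\mathcal B(r)$, so $v(\hat E\setminus F)\ge g_i(r(\hat E)-r(F))$. By (2) and (1), $y'+v$ dominates a point of $\mathcal B(f)$.

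Now $\mathcal B(f)$ is the $\mu_i$-weighted sum of the base polytopes of the contractions by the sets $C$. We can therefore extend the pairs $(\theta,C)$ to a plan of mass $m_i$ whose added copies have loads at most $y'+v$. Add this plan to $\nu$.

Property 1 and the bound on $\theta(\nu)$ are clear. Exposed copies in $v$ have moved from $\theta\le\tau_i$ to $\theta\ge\tau_i$, so their cost has not increased. Together with the last constraint on $y$, this gives the bound on $\Lambda(\nu)$. An element belongs to the support of $y'$ only in the stage in which it enters $S$, and then $y'_e\le k_e$. This gives property 3.

*Price.* For light $e$ with $w_e>0$, (11) yields
$$\sum_iw_e(\mu_i)\Big(\frac1{k_e}+\frac1{g_i}\Big)\le\frac{z_e}\varepsilon+\frac{2z_e}\varepsilon.$$
A heavy element costs at most $q_ez_e/\varepsilon$. Summing (13), we get $q(S)\le3Q/\varepsilon+(I+1)Q\le4Q/\varepsilon$.

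*Worst-case cost.* Let $\Theta'=(1+3\varepsilon)\Theta$. For light $e\in S$ we have $w_e(\nu)\le2k_e$, and hence $2\varepsilon\Theta\ge w_e(\nu)z_e\Theta/w_e$. With (12), this gives
$$\big(d_e(a_e(\nu)+w_e(\nu))-\Theta'\big)^+\le P_e(\nu)+(d_ew_e(\nu)-2\varepsilon\Theta)^+\le P_e(\nu)+(\gamma_e-c_e)\,w_e(\nu).$$
For heavy $e$, the first expression is also at most the last, since $a_e(\nu)=0$ and $w_e(\nu)\le w_e$. Insert the distribution $\nu/|\nu|$ and the number $\Theta'/|\nu|$ into (10). For the incidence vector $x$ of $S$ we obtain
$$V(x)\le\frac{\Gamma\Theta'+\Lambda(\nu)}{|\nu|}\le\frac{(1+3\varepsilon)(1+\varepsilon)}{1-2\varepsilon}\,\mathrm{OPT}.\qquad∎$$

**Observation 4.3.** If all $q_e\le Q$, Theorem 4.2 extends to continuous queries $x\in[0,1]^n$ with cost $q^\top x$, at a factor $2$ in $K$.

*Proof.* By concavity, some optimal $x$ is a vertex of $\{x\in[0,1]^n:q^\top x\le Q\}$. It has at most one fractional coordinate. Rounding it up costs at most $Q$ and does not increase $V$. ∎

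### 4.3 Lower bound

A projection game consists of a bipartite graph and a map $\pi_{vz}:[R]\to[R]$ for each edge from a left vertex $v$ to a right vertex $z$. A labeling of the vertices satisfies $vz$ if $\pi_{vz}$ maps the label of $v$ to that of $z$. Minzer and Zheng [MZ24, Theorem 1.3] prove the following. For every $\eta>0$ and every sufficiently large power of two $R$, it is NP-hard to distinguish games in which half of the edges can be satisfied from games in which at most a fraction $R^{\eta-1}$ can.

**Theorem 4.4.** Let $\eta>0$. Unless P = NP, for all sufficiently small $\varepsilon$ there is no $(\varepsilon,\varepsilon^{-1/2+\eta})$-algorithm for (UHP), even for spanning trees and binary queries.

*Proof.* Let the game have $N$ vertices, and give its edges equal weights $\omega$ of total $N$. Split each vertex of weighted degree $\omega(v)$ into $\lceil\omega(v)\rceil$ copies, and divide each edge weight evenly among the pairs of copies. This preserves the value of the game. There are now at most $3N$ vertices, each with $\omega(v)\le1$. Let $N'$ be the number of right vertices.

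Create a vertex $(v,\alpha)$ for every game vertex $v$ and label $\alpha$, and a vertex $t_z$ for every right vertex $z$. Let $Q=3N$ and $\Gamma=10NR$. The edges are as follows.

- For each left $v$, there is a cycle through $o,(v,1),\dots,(v,R)$. Its edges have capacity $1/2$ and price $1$.
- Each left $(v,\alpha)$ has a *link* of capacity $\omega_{vz}/2$ to $(z,\pi_{vz}(\alpha))$ for every neighbor $z$, and an edge of capacity $(1-\omega(v))/2$ to $o$. These have price $0$.
- Each right $(z,\alpha)$ has an edge to $o$ of price $0$ and a *gate* to $t_z$ of price $1$. Both have capacity $1/2$.
- Each $t_z$ has an edge of capacity $1/2$ to $o$ that cannot be queried.
- There are $\Gamma$ pendant edges of capacity $1$ and price $0$.

By monotonicity of $V$, we may assume that all edges of price $0$ are queried.

*Yes-instances.* Take a labeling that satisfies weight at least $N/2$, and let $s_z$ be the satisfied weight at $z$. Query one cycle edge at each chosen left label and the gate of each chosen right label. In (10), take $\Theta=1$ and let $\theta$ be $0$ or $2$ with probability $1/2$ each.

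If $\theta=0$, choose parent edges as follows. Right labels use their edge to $o$. A left label that is not chosen uses each of its edges of price $0$ with probability $2\kappa_e$. A chosen left label uses its queried cycle edge. The vertex $t_z$ uses the queried gate with probability $s_z$, and its edge to $o$ otherwise.

If $\theta=2$, connect the left labels by the unqueried cycle edges, and each $t_z$ by its edge to $o$. The chosen label of $z$ uses its link to the chosen label of $v$ with probability $\omega_{vz}$, for each satisfied edge $vz$. Otherwise it uses its gate. All other right labels use their gates.

With the pendant edges, both rules give spanning trees. Every queried edge is used with overall probability at most $\kappa_e$. Unqueried edges have $d_e=2$, so among them only the edges $ot_z$ at $\theta=0$ contribute to (10). Hence
$$\mathrm{OPT}\le\Gamma+\sum_z(1-s_z)\le\Gamma+N'-N/2.$$

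*No-instances.* Let $K=R^{(1-\eta)/2}/96$, and consider a query of price at most $KQ$. Call a game vertex *crowded* if more than $24K$ of its cycle edges or gates are queried. Let $h_1$ left and $h_2$ right vertices be crowded, so that $h_1+h_2\le N/8$.

Let $A$ contain the labels of uncrowded left vertices that touch a queried cycle edge. Let $T$ contain the labels of uncrowded right vertices whose gate is queried. Let $\omega(A,T)$ be the sum of $\omega_{vz}$ over all links between $A$ and $T$. Each game vertex has at most $48K$ labels in $A$ or $24K$ labels in $T$. Choosing one of them at random shows
$$\omega(A,T)\le1152K^2R^{\eta-1}N=N/8.$$

Let $X$ consist of $T$, the vertices $t_z$ of uncrowded $z$, and the left labels outside $A$. If there are $\lambda$ of the latter, then $|X|=\lambda+|T|+N'-h_2$. Let $j$ be the number of queried cycle edges of crowded left vertices. The adversary reveals $u_e=2\kappa_e$ on every queried edge touching $X$, so that each costs $2$. This uses budget
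$$\Gamma_0=\lambda+j+2|T|+\omega(A,T).$$

Deleting the $j$ edges from their cycles leaves $j-h_1$ paths that avoid $o$. Together with the single vertices of $T$, these form $m=j-h_1+|T|$ disjoint subsets of $X$. Every edge leaving one of these subsets is queried. In any spanning tree, at least $m$ of the $|X|$ parent edges of $X$ are therefore queried.

The adversary reserves budget $|X|-m$, which suffices to raise the other parent edges of $X$ to cost $2$ once the tree is known. We have
$$|X|+m-\Gamma_0=N'-h_1-h_2-\omega(A,T)\ge N'-N/4.$$
Since $|X|\le3N(R+1)$, it follows that $\Gamma_0+|X|-m\le2|X|+N/4\le\Gamma$. The adversary reveals the remaining budget on the pendant edges and $0$ on all other queried edges. Hence
$$V\ge2|X|+\Gamma-\Gamma_0-(|X|-m)\ge\Gamma+N'-N/4.$$

As $\Gamma+N'\le12NR$, an $(\varepsilon,K)$-algorithm distinguishes the two cases if $\varepsilon<1/(48R)$. Take the largest power of two $R$ with this property. For small $\varepsilon$ we then have $K\ge\varepsilon^{-1/2+\eta}$. ∎

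## 5 Conclusion and outlook

For matroids with elementwise query costs, nearly optimal worst-case cost can be reached efficiently with an increase of the query budget that is independent of the instance. The necessary increase depends on what queries do. It is logarithmic in $1/\varepsilon$ for pure hedging, unless P = NP. Assuming also SSEH, it becomes $\varepsilon^{-1/2}$ up to logarithmic factors once deflection is allowed. Excluding deflection, which [LMM+23] discusses as a modeling decision, thus also changes the complexity of the problem.

For unknown hedging points and binary queries, the increase is polynomial in $1/\varepsilon$ unless P = NP, but its exponent between $1/2$ and $1$ remains open. We have also not treated nonlinear query functions in that setting. Finally, our lower bounds need non-uniform prices, so smaller factors may be possible when all queries cost the same.
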